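\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Zad}{\mathcal{Z}_{ad}}
\newcommand{\zd}{z^{\dagger}}
\newcommand{\zs}{z^{\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GELU}{\sigma_{\mathrm{GELU}}}
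\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Derivative-Informed Neural Operators for Risk-Averse and Nonconvex Shape Optimization: Exact Universality Conditions and Optimal Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural operators make shape optimization under uncertainty affordable, provided that the designs they produce can be trusted. Gong, Luo, O'Leary-Roseberry, Nicholson and Ghattas proved that a reduced basis neural operator with accurate stationary points exists when the solution operator is globally Lipschitz, the risk measure is the mean, and the objective is strongly convex. We remove all three restrictions. One hidden layer approximates the solution operator and its shape derivatives of any fixed order, uniformly in the design, under an integrability condition that is also necessary. Accurate stationary points follow for nonconvex problems and all locally Lipschitz risk functionals on Orlicz hearts. For bounded costs and infinite-dimensional Gaussian inputs, a law-invariant convex risk measure admits this guarantee if and only if the risk of a rare event vanishes with its probability. In particular, the guarantee fails for the worst-case risk.

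We then determine how the design error depends on the mean-square training loss. With $d$ design variables, smoothness $s$ in the design, and root-mean-square loss $\delta$ on derivatives up to order $k<\min\{s,d/2\}$, the minimax design error has order $\delta^{\gamma}$, where $\gamma=\min\{\tau s,s-1\}/(s-k+d/2)$. Here $\tau=1$ for the mean, $\tau=2/3$ for the conditional value-at-risk of a cost with bounded density and state sensitivity, and $\tau=1/2$ for general convex risk measures that are Lipschitz on $L^1$. In each case, derivative-informed training has a strictly better exponent than training on values alone.
\end{abstract}
\end{frontmatter}

\tableofcontents

\section{Introduction}
A shape that must perform well under uncertain conditions is commonly selected by solving
\begin{equation}\label{eq:ouu}
 \min_{z\in\Zad}\ \cJ(z):=\rho_{m\sim\mu}\bigl(Q(u(m,z),m,z)\bigr)+\cP(z).
\end{equation}
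Here $z\in\bR^d$ parametrizes the shape, $m$ is a random field with law $\mu$, and $u(m,z)$ solves a partial differential equation (PDE) pulled back to a reference domain. The risk measure $\rho$ summarizes the random cost $Q$, and $\cP$ is a penalty. Each evaluation of $\cJ$ takes many PDE solves, so it is attractive to replace $u$ by a neural operator $u_\theta$.

Gong et al.\ \cite{G} justified this replacement for reduced basis neural operators (RBNOs) with two theorems. Suppose that $u$ and $D_zu$ are globally Lipschitz and that $\mu$ has $p\ge2$ moments. Then RBNOs approximate $u$ and $D_zu$ in $L^p_\mu$, uniformly in $z$ \cite[Theorem 3.1]{G}. Suppose further that $Q$ has quadratic growth, $\rho$ is the mean, $\Zad$ is convex and $\cJ$ is strongly convex. Then some RBNO has all its stationary points arbitrarily close to the true minimizer \cite[Theorem 3.2]{G}.

\paragraph{Analytical challenges}
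Three obstacles separate these theorems from the computations they are meant to support.
\begin{enumerate}
\item \emph{Growth in the parameter.} The Lipschitz hypothesis fails for the Poisson problem with lognormal permeability, which is the first example of \cite{G}.
\item \emph{Risk aversion and nonconvexity.} Shape objectives are seldom convex. Moreover, the conditional value-at-risk (CVaR) is nonsmooth, so a small error in the state can change its subgradients by an amount of order one.
\item \emph{Training.} The theorems assert that a good network exists. Training controls only an average over $z$, while the optimizer is sensitive to errors at single points.
\end{enumerate}

\subsection{Contributions}
\begin{itemize}
\item[(C1)] \emph{A priori error bounds for risk-averse optimization.} A surrogate with state error $\epsilon_0$ and derivative error $\epsilon_1$ has design error $O(\epsilon_0^\tau+\epsilon_1)$, where $\tau\in\{1,2/3,1/2\}$ depends on the risk measure (Theorem \ref{thm:apriori}). For nonconvex $\cJ$, the error is measured by the distance to a nearly stationary point.

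\item[(C2)] \emph{Universal approximation under exact conditions.} Theorems \ref{thm:ua} and \ref{thm:ouu} contain the two theorems of \cite{G}. They need no continuity in $m$, no moments of $\mu$ and no convexity, and they use one hidden layer. They cover the CVaR, mean--variance and entropic objectives. Theorem \ref{thm:iff} characterizes the law-invariant convex risk measures for which such a result is possible.

\item[(C3)] \emph{Optimal bounds in terms of the training loss.} Theorem \ref{thm:upper} turns any surrogate with loss $\delta$ into designs with error $O(\delta^\gamma)$. Theorem \ref{thm:lower} shows that no algorithm and no fixed sampling distribution improves the exponent. Corollary \ref{cor:erm} applies the bound to minimizers of the empirical loss.
\end{itemize}

\subsection{Related Work}
\paragraph{Approximation of operators and their derivatives}
The finite-dimensional theory is due to Hornik and others \cite{Hornik}. Operator versions were proved for reduced bases in \cite{Luo25}, for Fourier neural operators in \cite{Yao}, and for derivatives of all orders on Banach spaces by de Feo \cite{deFeo}; see also \cite{ST}. Those results concern maps that are differentiable in all their inputs. For merely measurable targets, density in Orlicz hearts without derivatives is proved in \cite{CP,AS}. Theorem \ref{thm:ua} combines the two settings, with measurability in $m$ and uniform $C^k$ control in $z$. Expression rates for shape-to-solution maps are studied in \cite{HS}.

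\paragraph{Optimization with approximate models}
Bounds on neural operator gradients and stationary points appear in \cite{Luo23,Yao,G,LHO} for differentiable objectives. Consistency of approximations to risk-averse problems is treated in \cite{CR,Milz}, and the limiting argument in Theorem \ref{thm:ouu} is of that standard kind. What we add there is the construction of networks to which it applies. We borrow the proximal-point argument in Theorem \ref{thm:apriori} from \cite{DIL,DD}, where square-root error bounds already occur. The argument for the exponent $2/3$ adapts the margin technique of Audibert and Tsybakov \cite{AT}. The condition in Theorem \ref{thm:iff} is a form of the Lebesgue property, whose link to uniform integrability is known \cite{JST}.

\paragraph{From mean-square to pointwise errors}
Our smoothing estimates are of Gagliardo--Nirenberg type \cite{Nirenberg}, and our lower bounds use localized perturbations as in nonparametric estimation \cite{Stone}. To our knowledge, the characterization in Theorem \ref{thm:iff} and the risk-dependent minimax exponents are new.

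\subsection{Layout of the Paper}
Section \ref{sec:form} formulates the problem and gives the a priori bound. Section \ref{sec:learn} states the approximation and training results. Section \ref{sec:ex} verifies the hypotheses for the lognormal Poisson problem, and Section \ref{sec:concl} discusses limitations. The proofs are in the appendices.

\section{Formulation and Motivation}\label{sec:form}
\subsection{Notation}
Let $\cM$ and $\cU$ be separable real Hilbert spaces, and let $\mu$ be any Borel probability measure on $\cM$. We fix an open set $\cB\subset\bR^d$, a nonempty compact set $\Zad\subset\cB$, and a compact set $K\subset\cB$ containing $\Zad$ in its interior.

A \emph{random $C^k$ map} is a map $v:\cM\times\cB\to\cU$ that is Borel in $m$ and $C^k$ in $z$. For such maps, and for scalar-valued ones, we define the random variable
\[
 [v]_k(m):=\max_{|\alpha|\le k}\ \max_{z\in K}\|\partial_z^\alpha v(m,z)\|.
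\]

A \emph{Young function} is a convex function $\Upsilon:[0,\infty)\to[0,\infty)$ with $\Upsilon(0)=0$ and $\Upsilon\not\equiv0$. Its \emph{Orlicz heart} is the Banach space
\[
 \cX^\Upsilon:=\{\xi:\ \bE\,\Upsilon(c|\xi|)<\infty\text{ for all }c>0\},\qquad
 \|\xi\|_\Upsilon:=\inf\{c>0:\ \bE\,\Upsilon(|\xi|/c)\le1\}.
\]
The choice $\Upsilon(t)=t^p$ gives $L^p_\mu$. Every heart contains the bounded random variables. Dominated convergence holds in it: if $\xi_n\to0$ almost surely and $|\xi_n|\le\xi\in\cX^\Upsilon$, then $\|\xi_n\|_\Upsilon\to0$.

\subsection{Shape Optimization under Uncertainty}
For an exact or approximate solution operator $v$, we write
\begin{equation}\label{eq:F}
 F_v(z):=Q(v(\cdot,z),\cdot,z),\qquad \nabla F_v:=D_uQ\,D_zv+D_zQ,\qquad \cJ_v(z):=\rho(F_v(z))+\cP(z),
\end{equation}
so that $\cJ=\cJ_u$. For locally Lipschitz $\rho$, set
\[
 \cG_v(z):=\bigl\{\langle\zeta,\nabla F_v(z)\rangle:\ \zeta\in\partial\rho(F_v(z))\bigr\}+\nabla\cP(z)+N_{\Zad}(z)\subset\bR^d,
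\]
where $\partial\rho$ is the Clarke subdifferential and $N_{\Zad}$ is the limiting normal cone. For convex $\rho$ and $\Zad$ these are the usual objects of convex analysis.

A point $z\in\Zad$ is \emph{stationary} for $\cJ_v$ if $0\in\cG_v(z)$. When $z\mapsto F_v(z)$ is continuously differentiable, every local minimizer is stationary \cite[Theorem 2.3.10]{Clarke}, \cite[Theorem 8.15]{RW}. For the mean and convex $\Zad$, stationarity is the variational inequality used in \cite{G}.

A \emph{convex risk measure} is a convex monotone functional with $\rho(0)=0$ and $\rho(\xi+c)=\rho(\xi)+c$ for constants $c$. Two families of functionals will be singled out.

\paragraph{Conditional value-at-risk}
For $0<\beta<1$ and $L=1/(1-\beta)$, the CVaR has the dual form
\[
 \rho(\xi)=\max\{\bE[\zeta\xi]:\ 0\le\zeta\le L,\ \bE\zeta=1\}.
\]

\paragraph{Divergence risks}
For $L\ge1$ and a continuous, strongly convex $\omega:[0,L]\to\bR$, let
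\begin{equation}\label{eq:div}
 \rho(\xi)=\max\{\bE[\zeta\xi-\omega(\zeta)]:\ 0\le\zeta\le L,\ \bE\zeta=1\}.
\end{equation}
By duality \cite{BT}, this family includes the smoothed CVaR used in \cite{G}. With $\omega(t)=\beta^{-1}t\log t$, it agrees with the entropic risk $\beta^{-1}\log\bE e^{\beta\xi}$ whenever $2\beta\|\xi\|_\infty\le\log L$. In both families, $\partial\rho(\xi)$ is the set of maximizers.

\subsection{Optimization using Operator Surrogates}
Let $\cH:=L^2_\mu(\cM;\cU)$. For an integer $s\ge2$, let $\cW^s(R)$ consist of the maps in $C^{s-1}(\Zad;\cH)$ whose partial derivatives of orders $0,\dots,s-1$ are bounded by $R$ and $R$-Lipschitz. The following assumption is used only in the quantitative results.

\begin{assumption}\label{as:quant}
The set $\Zad$ is convex with nonempty interior, and for some $R\ge1$ and $s\ge2$:
\begin{enumerate}
\item $u\in\cW^s(R)$, and $\nabla\cP$ is $R$-Lipschitz;
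\item $Q$ is Borel in $m$ and $C^2$ in $(u,z)$, with $\|D_u^iD_z^jQ(w,m,z)\|\le R(1+\|w\|)^{2-i}$ for $i+j\le2$;
\item $\rho$ is convex and $R$-Lipschitz on $L^1_\mu$.
\end{enumerate}
\end{assumption}

Assumptions 2.1 and 2.2 of \cite{G} imply $u\in\cW^2(R)$ and all these bounds on $Q$ except the one on $D_z^2Q$. We attach an exponent $\tau$ to the problem as follows. Say that the \emph{sensitivity is bounded} if $\|D_uQ(u(m,z),m,z)\|\le R$ almost surely, for each $z\in\Zad$.
\begin{itemize}
\item[(R1)] $\tau=1$ if $\rho$ is the mean, or if the sensitivity is bounded and $\rho$ has the form \eqref{eq:div} with $L\le R$ and $\omega$ strongly convex with modulus $1/R$.
\item[(R2)] $\tau=2/3$ if $\rho$ is the CVaR, the sensitivity is bounded, and each $F_u(z)$ has a Lebesgue density bounded by $R$.
\item[(R3)] $\tau=1/2$ if nothing beyond Assumption \ref{as:quant} is assumed.
\end{itemize}

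\begin{theorem}[A priori bound]\label{thm:apriori}
Let Assumption \ref{as:quant} hold, let $v\in C^1(\Zad;\cH)$, and let $\zd$ be stationary for $\cJ_v$. Suppose that
\[
 \|u(\zd)-v(\zd)\|_\cH\le\epsilon_0\le1,\qquad \|D_zu(\zd)-D_zv(\zd)\|_{\cH^d}\le\epsilon_1,
\]
and put $E:=\epsilon_0^\tau+\epsilon_1$. Then there is $\hat z\in\Zad$ with
\begin{equation}\label{eq:near}
 |\hat z-\zd|+\dist(0,\cG_u(\hat z))\le CE,
\end{equation}
where $C$ depends only on $R$ and $d$. If $\cJ$ is $\lambda$-strongly convex on $\Zad$ with minimizer $\zs$, then also
\begin{equation}\label{eq:sc}
 |\zd-\zs|\le C(1+\lambda^{-1})E,\qquad \cJ(\zd)-\cJ(\zs)\le C(1+\lambda^{-1})E^2.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:opt}. It does not compare the gradients of $\cJ$ and $\cJ_v$, which may be far apart. It shows that a subgradient of $\rho$ at the surrogate cost is an approximate subgradient at the true cost.

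\section{Derivative-Informed Operator Learning}\label{sec:learn}
\subsection{Reduced Basis Architectures}
Fix orthonormal bases $\{\phi_i\}$ of $\cU$ and $\{\psi_i\}$ of $\cM$, and shifts $b_u\in\cU$ and $b_m\in\cM$. Write $\mathbf{\Psi}_r^*m=(\langle m,\psi_i\rangle)_{i\le r}$ and $\mathbf{\Phi}_rc=\sum_{i\le r}c_i\phi_i$. As in \cite{G}, an RBNO is a map
\[
 u_\theta(m,z)=\mathbf{\Phi}_{r_u}\,g_\theta\bigl(\mathbf{\Psi}_{r_m}^*(m-b_m),z\bigr)+b_u,
\]
where $g_\theta$ is a feedforward network with activation $\GELU(t)=t\,\Phi_{\mathrm{Gauss}}(t)$. Put
\[
 \sigma(t):=\GELU(t+1)-2\GELU(t)+\GELU(t-1).
\]
We call an RBNO \emph{shallow} if it has the form
\begin{equation}\label{eq:shallow}
 u_\theta(m,z)=b_u+\sum_{j=1}^N(\mathbf{\Phi}_ra_j)\,\sigma\bigl(w_j\cdot(\mathbf{\Psi}_r^*(m-b_m),z)+c_j\bigr).
\end{equation}
Its latent network has one hidden layer of $3N$ GELU neurons. Since $\sigma$ is a Schwartz function, $[u_\theta]_k$ is bounded for every $k$.

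\subsection{Universal Approximation Results}
\begin{theorem}[Approximation of the solution operator]\label{thm:ua}
Let $k\ge0$, let $\Upsilon$ be a Young function, and let $u$ be a random $C^k$ map. There are shallow RBNOs $u_n$ with $\|[u-u_n]_k\|_\Upsilon\to0$ if and only if $[u]_k\in\cX^\Upsilon$.
\end{theorem}

The hypotheses of \cite[Theorem 3.1]{G} give $[u]_1\le C(1+\|m\|)\in L^p_\mu$. That theorem therefore follows from the case $k=1$, $\Upsilon(t)=t^p$, and it holds with the supremum over $z$ inside the expectation.

For optimization, integrability is needed only for the cost.

\begin{assumption}\label{as:qual}
The operator $u$ is a random $C^1$ map, and $Q$ is Borel in $m$ and $C^1$ in $(u,z)$. For some Young function $\Upsilon$ we have $[F_u]_1\in\cX^\Upsilon$. For each $r>0$ there is $G_r\in\cX^\Upsilon$ such that
\[
 |Q(w,m,z)|+\|D_uQ(w,m,z)\|+|D_zQ(w,m,z)|\le G_r(m)\qquad\text{for }\|w\|\le r,\ z\in K.
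\]
\end{assumption}

\begin{theorem}[Risk-averse and nonconvex optimization]\label{thm:ouu}
Under Assumption \ref{as:qual}, there are shallow RBNOs $u_n$ such that $[u-u_n]_1\to0$ in probability and $\|[F_u-F_{u_n}]_1\|_\Upsilon\to0$. For every $\cP\in C^1(\cB)$, and every $\rho$ that is locally Lipschitz on an open subset of $\cX^\Upsilon$ containing $F_u(\Zad)$:
\begin{enumerate}[label=(\roman*)]
\item $\cJ_{u_n}\to\cJ$ uniformly on $\Zad$;
\item for each $\epsilon>0$ and all large $n$, every stationary point of $\cJ_{u_n}$ lies within $\epsilon$ of a stationary point of $\cJ$;
\item every strict local minimizer of $\cJ$ on $\Zad$ is a limit of local minimizers of $\cJ_{u_n}$.
\end{enumerate}
If $[u]_1\in L^p_\mu$ with $2\le p<\infty$ and $\cX^\Upsilon=L^{p/2}_\mu$, then one sequence $(u_n)$ serves all $Q$ for which
\begin{equation}\label{eq:quad}
 |Q|+(1+\|w\|)\|D_uQ\|+|D_zQ|\le C_Q(1+\|w\|)^2\qquad\text{at all }(w,m,z)\in\cU\times\cM\times K.
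\end{equation}
\end{theorem}

In the setting of \cite[Theorem 3.2]{G}, we have $[u]_1\in L^2_\mu$, condition \eqref{eq:quad} holds, and $\zs$ is the only stationary point. Thus (ii) and the continuity of $\cJ$ recover that theorem.

\begin{remark}[On the risk functional]
Theorem \ref{thm:ouu} applies to the CVaR on $L^1_\mu$, to mean--variance functionals on $L^2_\mu$, and to every real-valued convex risk measure on an Orlicz heart, since these are locally Lipschitz \cite{CL}. For the entropic risk, one can apply it to the cost $e^{\beta Q}$ and the functional $\beta^{-1}\log\bE[\cdot]$ on $L^1_\mu$. When the $G_r$ are constants, this requires only $[e^{\beta F_u}]_1\in L^1_\mu$ for the given $\beta$.
\end{remark}

The extension to risk aversion has a limit, which we can identify exactly. Call a problem \emph{bounded} if $u$ and $Q$ have the regularity in Assumption \ref{as:qual}, $\cP\in C^1(\cB)$, $[u]_1$ is bounded, and $Q$, $D_uQ$, $D_zQ$ are bounded on $\cU\times\cM\times K$.

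\begin{theorem}[Characterization of admissible risk measures]\label{thm:iff}
Let $\mu$ be a nondegenerate Gaussian measure on an infinite-dimensional $\cM$. Let $\rho$ be a law-invariant convex risk measure on $L^\infty_\mu$, and consider the condition
\begin{equation}\label{eq:leb}
 \lim_{\mu(A)\to0}\rho(t\one_A)=0\qquad\text{for every }t>0.
\end{equation}
\begin{enumerate}
\item If \eqref{eq:leb} holds, then every bounded problem admits shallow RBNOs satisfying (i)--(iii).
\item If \eqref{eq:leb} fails, then there is a bounded problem that satisfies Assumptions 2.1 and 2.2 of \cite{G}, has a strongly convex quadratic objective on $\Zad=[0,1]$, and has the following property. For every RBNO, of any depth and ranks, every global minimizer of $\cJ_{u_\theta}$ lies at distance more than $1/2$ from $\zs$.
\end{enumerate}
\end{theorem}

The second case includes the essential supremum, and any mixture that gives it positive weight. Theorems \ref{thm:ua}--\ref{thm:iff} are proved in Appendix \ref{app:ua}.

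\subsection{From the Training Loss to the Design Error}
Let $\mu_z$ be a probability measure on $\Zad$. The training loss of order $k$ is
\[
 \cL_k(v;u):=\Bigl(\sum_{|\alpha|\le k}\bE_{(m,z)\sim\mu\otimes\mu_z}\|\partial_z^\alpha(u-v)(m,z)\|^2\Bigr)^{1/2}.
\]
Training on values corresponds to $k=0$, and derivative-informed training to $k=1$. The loss in \cite{G} also contains a term for $D_mu$. This only increases it, so our upper bounds apply to it as well. Throughout this subsection, $0\le k<\min\{s,d/2\}$ and
\begin{equation}\label{eq:gamma}
 h:=\delta^{1/(s-k+d/2)},\qquad \gamma:=\frac{\min\{\tau s,\,s-1\}}{s-k+d/2}.
\end{equation}

A small loss does not exclude spurious stationary points, since a narrow bump in $z$ can create one at negligible cost. We therefore either assume that the surrogate is as smooth as $u$, or average it in $z$.

To define the average, fix a closed ball $B_0$ in the interior of $\Zad$ and a smooth function $\varrho\ge0$, $\varrho\not\equiv0$, supported in the interior of $B_0$. Let $\{q_j\}$ be an orthonormal basis, in $L^2(\varrho\,dy)$, of the polynomials of degree less than $s$. Set
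\begin{equation}\label{eq:S}
 S_hv(z):=\int_{B_0}\Lambda(y,z)\,v\bigl((1-h)z+hy\bigr)\,dy,\qquad \Lambda(y,z):=\varrho(y)\sum_jq_j(y)q_j(z).
\end{equation}
For an RBNO, $S_h$ acts only on the latent network. It needs no PDE solves and does not depend on $Q$, $\rho$ or $\cP$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption \ref{as:quant} hold, and let $\mu_z$ have a density bounded below by $c_z>0$ on $\Zad$. There are $C,\delta_0>0$, depending only on $R,s,d,\Zad,c_z$, with the following property. If $v\in C^{\max\{k,1\}}(\Zad;\cH)$, $0<\delta\le\delta_0$ and $\cL_k(v;u)\le\delta$, then the conclusions of Theorem \ref{thm:apriori} hold with $E=\delta^\gamma$
\begin{enumerate}
\item at every stationary point of $\cJ_{S_hv}$, and
\item at every stationary point of $\cJ_v$ itself, provided that $v\in\cW^s(R)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
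Let $\mu$ be atomless, let $\Zad$ be convex with nonempty interior, and let $\mu_z$ be any probability measure on $\Zad$. Let $\rho$ be one of the following:
\begin{itemize}
\item the mean or a divergence risk, in case (R1);
\item the CVaR, in case (R2);
\item any nonlinear, positively homogeneous convex risk measure that is Lipschitz on $L^1_\mu$, in case (R3).
\end{itemize}
Take $Q(w,m,z)=\langle w,\phi_1\rangle$. There are $R,c>0$ such that, for every sufficiently small $\delta>0$, there exist a penalty $\cP(z)=|z-z_0|^2$, operators $u_0,u_1$, and a shallow RBNO $u_\theta\in\cW^s(R)$ with the following properties. Both problems satisfy Assumption \ref{as:quant} and the conditions of the stated case, both objectives are $1$-strongly convex, and
\[
 \cL_k(u_\theta;u_0)\le\delta,\qquad \cL_k(u_\theta;u_1)\le\delta,\qquad |\zs_0-\zs_1|\ge c\,\delta^\gamma,
\]
where $\zs_i$ minimizes $\cJ_{u_i}$.
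\end{theorem}

Consequently, any algorithm that is given $u_\theta,Q,\rho,\cP,\mu,\delta$ has design error at least $c\delta^\gamma/2$ and optimality gap at least $c^2\delta^{2\gamma}/8$ on one of the two problems. Taking $s$ large also shows that the exponents $2/3$ and $1/2$ in Theorem \ref{thm:apriori} cannot be increased.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Case & $s=2$, $k=0$ & $s=2$, $k=1$ & $s\to\infty$, $k$ fixed\\
\midrule
(R1) mean and divergence risks & $2/(d+4)$ & $2/(d+2)$ & $1$\\
(R2) CVaR with a density & $2/(d+4)$ & $2/(d+2)$ & $2/3$\\
(R3) general & $2/(d+4)$ & $2/(d+2)$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{The optimal exponent $\gamma$ for $d\ge3$. At the regularity $s=2$ assumed in \cite{G}, risk aversion does not change the exponent. For very smooth operators it can halve it.}
\end{table}

The upper bound applies to networks computed from data. Draw $n$ independent samples $(m_i,z_i)\sim\mu\otimes\mu_z$, and observe $\partial_z^\alpha u(m_i,z_i)$ for $|\alpha|\le k$. Let $u_{\theta_n}$ minimize the empirical version of $\cL_k^2$ over the networks \eqref{eq:shallow} with $r=N=\lceil\log n\rceil$ and all parameters in $[-N,N]$. Denote the minimum by $\widehat\ell_n$, and put $\delta_n:=(\widehat\ell_n+n^{-1/3})^{1/2}$.

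\begin{corollary}[Trained networks]\label{cor:erm}
In the setting of Theorem \ref{thm:upper}, suppose that $u$ is a random $C^k$ map with $[u]_k\in L^4_\mu$, and that $\bE\|m\|^2<\infty$. Then $\delta_n\to0$ almost surely. With probability tending to one, the first conclusion of Theorem \ref{thm:upper} holds for $v=u_{\theta_n}$ and $\delta=\delta_n$, simultaneously for all $Q,\rho,\cP$ satisfying Assumption \ref{as:quant}.
\end{corollary}

These three results are proved in Appendix \ref{app:loss}.

\section{Example: A Poisson Problem with Lognormal Permeability}\label{sec:ex}
Let $\Omega_0$ be a bounded Lipschitz domain and let $\cB$ be bounded. Let $\chi_z(X)=X+\sum_iz_i\mathfrak d_i(X)$, where the $\mathfrak d_i$ are Lipschitz and $\det\nabla\chi_z\ge c>0$ for $z\in\cB$. For a smooth source $f$, put
\[
 A_z=(\det\nabla\chi_z)\,\nabla\chi_z^{-1}\nabla\chi_z^{-T},\qquad f_z=(f\circ\chi_z)\det\nabla\chi_z.
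\]
Let $\mathcal V$ be a closed subspace of $\cU=H^1(\Omega_0)$ on which the Poincar\'e inequality holds, and let $g\in\cU$ carry the Dirichlet data. The state $u(m,z)\in g+\mathcal V$ solves
\[
 \int_{\Omega_0}e^mA_z\nabla u\cdot\nabla w\,dX=\int_{\Omega_0}f_zw\,dX\qquad\text{for all }w\in\mathcal V.
\]
Let $\mu$ be a Gaussian measure on $C(\overline{\Omega}_0)$, regarded as a measure on $\cM=L^2(\Omega_0)$. We set $u=0$ for $m\notin C(\overline{\Omega}_0)$.

Split $u=u_g+u_f$ into the contributions of the boundary data and the source. For constants $t$ we have $u(m+t,z)=u_g(m,z)+e^{-t}u_f(m,z)$. Hence $u$ is not globally Lipschitz unless $u_f=0$, and the theorems of \cite{G} do not apply.

On the other hand, $A_z$ is uniformly elliptic, and $z\mapsto(A_z,f_z)$ is smooth with values in $L^\infty\times L^2$. Thus $u$ is smooth in $z$. Differentiating the equation and applying the Lax--Milgram bound inductively gives
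\[
 [u]_k(m)\le C_k\exp\bigl(2(k+1)\|m\|_\infty\bigr).
\]
By Fernique's theorem, $[u]_k\in L^p_\mu$ for all $k$ and all $p<\infty$. Theorems \ref{thm:ua} and \ref{thm:ouu} therefore apply, for instance to the tracking cost $Q=\frac12\int_{\Omega_0}|u-u_{\mathrm{target}}|^2\det\nabla\chi_z\,dX$.

If $\Zad$ is a box, then for every $s$ we have $u\in\cW^s(R)$ for some $R$. For this cost, a quadratic penalty and any $\eta>0$, Theorem \ref{thm:upper} gives error $O(\delta^{1-\eta})$ for the mean and $O(\delta^{1/2-\eta})$ for the CVaR.

\section{Conclusions}\label{sec:concl}
Reduced basis neural operators are universal for nonconvex, risk-averse shape optimization under integrability conditions alone. For bounded costs and law-invariant convex risk measures, the only obstruction is risk that persists on arbitrarily rare events. A mean-square loss suffices to control the design error, with the optimal exponent \eqref{eq:gamma}.

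The analysis has limitations. The lower bound concerns losses without the $D_mu$ term and sampling distributions fixed in advance. We give no rate at which the loss decreases with the network size or the number of PDE solves. The average $S_h$ and the empirical minimizer are assumed to be computed exactly. Finally, we have not verified our hypotheses for the boundary flux objective or the Navier--Stokes problems of \cite{G}.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Optimization Error}\label{app:opt}
Assumption \ref{as:quant} is in force in this appendix, and $C$ depends only on $R$ and $d$. Every subgradient $\zeta$ of $\rho$ satisfies $\|\zeta\|_\infty\le R$.

\subsection{Estimates for the Cost}
Write $\xi=F_u(\zd)$, $\xi'=F_v(\zd)$ and $e(m)=\|u(m,\zd)-v(m,\zd)\|$.

\begin{lemma}\label{lem:cost}
In the setting of Theorem \ref{thm:apriori},
\begin{gather}
 \|\xi-\xi'\|_{L^1}\le C\epsilon_0,\qquad \|\nabla F_u(\zd)-\nabla F_v(\zd)\|_{L^1}\le C(\epsilon_0+\epsilon_1),\label{eq:cost}\\
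 \|F_u(z')-F_u(z)-\nabla F_u(z)\cdot(z'-z)\|_{L^1}\le C|z'-z|^2\qquad\text{for }z,z'\in\Zad.\label{eq:taylor}
\end{gather}
\end{lemma}
\begin{proof}
At $\zd$, Taylor's formula and the bounds on $Q$ give
\begin{align}
 |\xi-\xi'|&\le\|D_uQ(u)\|\,e+\tfrac R2e^2,\label{eq:pt}\\
 |\nabla F_u-\nabla F_v|&\le Re\|D_zu\|+R(1+\|u\|+e)\bigl(\|D_zu-D_zv\|+e\bigr).\nonumber
\end{align}
Since $\|D_uQ(u)\|\le R(1+\|u\|)$ and $\epsilon_0\le1$, the Cauchy--Schwarz inequality yields \eqref{eq:cost}.

Next let $t=|z'-z|$, $\Delta=u(z')-u(z)$ and $A=1+\|u(z)\|+\|u(z')\|$. Expanding $Q$ along the segment from $(u(z),z)$ to $(u(z'),z')$ bounds the integrand in \eqref{eq:taylor} by
\[
 C\bigl(\|\Delta\|^2+A\|\Delta\|t+A^2t^2+A\|\Delta-D_zu(z)(z'-z)\|\bigr).
\]
We have $\|A\|_{L^2}\le C$, $\|\Delta\|_\cH\le Ct$ and $\|\Delta-D_zu(z)(z'-z)\|_\cH\le Ct^2$. Taking expectations proves \eqref{eq:taylor}.
\end{proof}

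\subsection{Approximate Subgradients}
\begin{lemma}\label{lem:gap}
For every $\zeta'\in\partial\rho(\xi')$ there is $\Gamma\in[0,C\epsilon_0^{2\tau}]$ such that
\begin{equation}\label{eq:approxsub}
 \rho(\eta)\ge\rho(\xi)+\bE[\zeta'(\eta-\xi)]-\Gamma\qquad\text{for all }\eta\in L^1_\mu.
\end{equation}
\end{lemma}
\begin{proof}
Choose $\zeta\in\partial\rho(\xi)$ and set $\Gamma:=\bE[(\zeta-\zeta')(\xi-\xi')]$, which is nonnegative by convexity. Adding the inequalities
\[
 \rho(\eta)\ge\rho(\xi')+\bE[\zeta'(\eta-\xi')],\qquad \rho(\xi')\ge\rho(\xi)+\bE[\zeta(\xi'-\xi)]
\]
gives \eqref{eq:approxsub}. In case (R3), $\Gamma\le C\epsilon_0$ by \eqref{eq:cost}. For the mean, $\Gamma=0$. In the remaining cases the sensitivity is bounded, so \eqref{eq:pt} gives
\begin{equation}\label{eq:self}
 \Gamma\le C\bigl(\epsilon_0\|\zeta-\zeta'\|_{L^2}+\epsilon_0^2\bigr).
\end{equation}

\emph{Divergence risks.} Strong concavity in \eqref{eq:div} implies
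\[
 \bE[\zeta\xi-\omega(\zeta)]\ge\bE[\zeta'\xi-\omega(\zeta')]+\tfrac1{2R}\|\zeta-\zeta'\|_{L^2}^2.
\]
Adding the symmetric inequality gives $\|\zeta-\zeta'\|_{L^2}^2\le R\Gamma$. Then \eqref{eq:self} yields $\Gamma\le C\epsilon_0^2$.

\emph{CVaR with a density.} Here $\zeta=L\one_{\{\xi>q\}}$ for a $\beta$-quantile $q$ of $\xi$, and $L=\|\zeta\|_\infty\le R$. Optimality of $\zeta'$ gives $\bE[(\zeta-\zeta')\xi']\le0$. Since $\bE[\zeta-\zeta']=0$ and $0\le\zeta'\le L$,
\[
 \Gamma\ge\bE[(\zeta-\zeta')(\xi-q)]=\bE\bigl[|\zeta-\zeta'|\,|\xi-q|\bigr].
\]
Splitting according to whether $|\xi-q|\le t$, we obtain $\bE|\zeta-\zeta'|\le2LRt+\Gamma/t$ for every $t>0$. Hence $\|\zeta-\zeta'\|_{L^2}^2\le L\,\bE|\zeta-\zeta'|\le C\Gamma^{1/2}$. Now \eqref{eq:self} gives $\Gamma\le C(\epsilon_0\Gamma^{1/4}+\epsilon_0^2)$, and so $\Gamma\le C\epsilon_0^{4/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:apriori}}
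Stationarity provides $\zeta'\in\partial\rho(\xi')$ with
\[
 \bigl(\bE[\zeta'\nabla F_v(\zd)]+\nabla\cP(\zd)\bigr)\cdot(z-\zd)\ge0\qquad\text{for }z\in\Zad.
\]
Take $\eta=F_u(z)$ in \eqref{eq:approxsub}, and use Lemma \ref{lem:cost} and the Lipschitz continuity of $\nabla\cP$. This gives $\kappa=\kappa(R,d)\ge1$ such that
\begin{equation}\label{eq:key}
 \cJ(z)\ge\cJ(\zd)-CE^2-CE|z-\zd|-\kappa|z-\zd|^2\qquad\text{for }z\in\Zad.
\end{equation}
Let $\hat z$ minimize $\cJ(z)+2\kappa|z-\zd|^2$ over $\Zad$, and put $r=|\hat z-\zd|$. By \eqref{eq:key},
\[
 2\kappa r^2\le\cJ(\zd)-\cJ(\hat z)\le CE^2+CEr+\kappa r^2.
\]
Therefore
\begin{equation}\label{eq:prox}
 r\le CE,\qquad \cJ(\zd)-\cJ(\hat z)\le CE^2.
\end{equation}

\paragraph{Near stationarity}
Put $g:=4\kappa(\zd-\hat z)$ and consider the convex function
\[
 M(z):=\rho\bigl(F_u(\hat z)+\nabla F_u(\hat z)\cdot(z-\hat z)\bigr)+(\nabla\cP(\hat z)-g)\cdot(z-\hat z).
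\]
By \eqref{eq:taylor} and the choice of $\hat z$, we have $M(z)-M(\hat z)\ge-C|z-\hat z|^2$ on $\Zad$. Convexity then forces $\hat z$ to minimize $M$ on $\Zad$. Since $\rho$ is continuous, the convex sum and chain rules give $g\in\cG_u(\hat z)$. Together with \eqref{eq:prox}, this proves \eqref{eq:near}.

\paragraph{Strongly convex objectives}
By \eqref{eq:taylor}, any $g\in\cG_u(\hat z)$ satisfies $\cJ(z)\ge\cJ(\hat z)+g\cdot(z-\hat z)-C|z-\hat z|^2$ on $\Zad$. If $\cJ$ is convex, $g$ is therefore a subgradient of $\cJ$ relative to $\Zad$. Strong convexity gives $|\hat z-\zs|\le|g|/\lambda$ and $\cJ(\hat z)-\cJ(\zs)\le|g|^2/(2\lambda)$. Combining these with \eqref{eq:prox} proves \eqref{eq:sc}. \qed

\section{Universal Approximation Results}\label{app:ua}
The cost $Q$ may grow arbitrarily fast in the state, so convergence in a fixed $L^p$ norm is not enough for Theorem \ref{thm:ouu}. We first prove a density statement that keeps approximating sequences bounded and does not involve $\mu$.

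\subsection{Density under Bounded Convergence}
Let $\cC$ be the space of random $C^k$ maps with $\sup_m[v]_k(m)<\infty$. We say that $v_n\to v$ \emph{boundedly} in $\cC$ if $\sup_{n,m}[v_n]_k(m)<\infty$ and $[v_n-v]_k(m)\to0$ for every $m$. A subset of $\cC$ is \emph{closed} if it contains all such limits of its sequences.

\begin{lemma}\label{lem:closure}
The only closed subset of $\cC$ containing all shallow RBNOs is $\cC$.
\end{lemma}
\begin{proof}
Translates of closed sets are closed, and $b_m$ can be absorbed into the biases. We may thus assume $b_u=0$ and $b_m=0$, so that the shallow RBNOs form a vector space $\cN$. Let $\cS$ be the intersection of all closed sets containing $\cN$.

\emph{Step 1: $\cS$ is a vector space.} For $w\in\cN$, the set $\{v:v+w\in\cS\}$ is closed and contains $\cN$, so it contains $\cS$. Hence, for $v\in\cS$, the closed set $\{w:v+w\in\cS\}$ contains $\cN$ and therefore $\cS$. Scalar multiples are handled in the same way.

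\emph{Step 2: plane waves.} The function $\sigma$ is the convolution of $(1-|t|)^+$ with $\GELU''(t)=(2-t^2)e^{-t^2/2}/\sqrt{2\pi}$. It is thus an even Schwartz function, and
\[
 \int_\bR\sigma(t-y)\cos y\,dy=c_0\cos t,\qquad c_0=4(1-\cos1)e^{-1/2}>0.
\]
Consider the Riemann sums
\[
 f_n(t):=\frac1{c_0n}\sum_{|j|\le n^2}\sigma(t-j/n)\cos(j/n).
\]
Since $|\sigma^{(l)}(t)|\le C_l/(1+t^2)$, each $f_n^{(l)}$ is bounded uniformly in $n$ and $t$, and converges to $\cos^{(l)}$ locally uniformly. It follows that $\cS$ contains every map $\phi_i\cos(w\cdot(\mathbf{\Psi}_r^*m,z)+c)$. By linearity and one more bounded limit, $\phi_i$ may be replaced by any vector of $\cU$.

\emph{Step 3: measurable coefficients.} Fix a $\cU$-valued trigonometric polynomial $T(z)$. The bounded Borel functions $f$ on $\cM$ with $f(m)T(z)\in\cS$ form a vector space that is closed under bounded pointwise convergence. By Step 2 and the product formula for cosines, it contains the algebra of trigonometric polynomials in the coordinates $\langle m,\psi_i\rangle$. This algebra contains the constants and generates the Borel $\sigma$-algebra. By the functional monotone class theorem, $fT\in\cS$ for every bounded Borel $f$.

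\emph{Step 4: general maps.} There is a sequence $T_1,T_2,\dots$ of trigonometric polynomials that is dense in $C^k(\cB;\cU)$ for the seminorm $[\cdot]_k$. Indeed, multiply by a fixed smooth cutoff that equals one near $K$ and has compact support in $\cB$. Then extend periodically from a large cube, take Fej\'er means, and approximate their coefficients from a countable dense subset of $\cU$.

Let $v\in\cC$ and $l\ge1$. Let $j_l(m)$ be the least $j$ with $[v-T_j]_k(m)<1/l$, which is a Borel function of $m$. Put $v_l(m,z):=T_{j_l(m)}(z)$, so that $[v_l]_k\le[v]_k+1$. The maps $\sum_{j\le n}\one_{\{j_l=j\}}T_j$ lie in $\cS$ and converge boundedly to $v_l$, so $v_l\in\cS$. Finally $v_l\to v$ boundedly, so $v\in\cS$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ua}}
Consider the maps in $\cC$ that can be approximated by shallow RBNOs in the seminorm $\|[\cdot]_k\|_\Upsilon$. By dominated convergence they form a closed set, which equals $\cC$ by Lemma \ref{lem:closure}. If $[u]_k\in\cX^\Upsilon$, then the truncations $u\one_{\{[u]_k\le n\}}\in\cC$ converge to $u$ in this seminorm. This proves sufficiency.

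Conversely, let $c>0$ and choose $n$ with $\|[u-u_n]_k\|_\Upsilon<1/(2c)$. By convexity and the boundedness of $[u_n]_k$,
\[
 \bE\,\Upsilon(c[u]_k)\le\tfrac12\bE\,\Upsilon(2c[u-u_n]_k)+\tfrac12\bE\,\Upsilon(2c[u_n]_k)<\infty.
\]
Thus $[u]_k\in\cX^\Upsilon$. \qed

\subsection{Proof of Theorem \ref{thm:ouu}}
\paragraph{Construction}
Take $k=1$. For fixed $m$, the function $Q(\cdot,m,\cdot)$ is $C^1$ and the set $\{(v(m,z),z):z\in K\}$ is compact. The chain rule therefore shows that
\begin{equation}\label{eq:ptw}
 [v_n-v]_1(m)\to0\quad\Longrightarrow\quad[F_{v_n}-F_v]_1(m)\to0.
\end{equation}
Moreover, $[v]_1\le r$ implies $[F_v]_1\le(1+r)G_r$. Define a pseudometric on $\cC\cup\{u\}$ by
\[
 \mathsf d(v,w):=\bE\min\{1,[v-w]_1\}+\|[F_v-F_w]_1\|_\Upsilon.
\]
By dominated convergence, bounded convergence implies convergence in $\mathsf d$. Lemma \ref{lem:closure} then shows that the shallow RBNOs are $\mathsf d$-dense in $\cC$. For the truncations $v_n=u\one_{\{[u]_1\le n\}}\in\cC$, we have
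\[
 [F_u-F_{v_n}]_1\le([F_u]_1+G_1)\one_{\{[u]_1>n\}},
\]
so $\mathsf d(u,v_n)\to0$. Hence there are shallow RBNOs with $\mathsf d(u,u_n)\to0$.

For the last assertion of the theorem, use Theorem \ref{thm:ua} to choose $u_n$ with $\sum_n\|[u-u_n]_1\|_{L^p}<\infty$. Then $[u-u_n]_1\to0$ almost surely, and $[u_n]_1\le G:=[u]_1+\sum_j[u-u_j]_1\in L^p_\mu$. Under \eqref{eq:quad}, both $[F_u]_1$ and $[F_{u_n}]_1$ are at most $C_Q(1+G)^2\in L_\mu^{p/2}$. By \eqref{eq:ptw} and dominated convergence, $\|[F_u-F_{u_n}]_1\|_{L^{p/2}}\to0$.

\paragraph{Proof of (i)}
By dominated convergence, $F_u$ and $\nabla F_u$ are continuous on $\Zad$ in the norm $\|\cdot\|_\Upsilon$. Thus $F_u(\Zad)$ is compact. There are consequently $r_0,L_0>0$ such that $\rho$ is $L_0$-Lipschitz on the ball of radius $r_0$ about each of its points. For large $n$, this gives $\sup_{\Zad}|\cJ_{u_n}-\cJ|\le L_0\|[F_u-F_{u_n}]_1\|_\Upsilon$.

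\paragraph{Proof of (ii)}
By compactness, it suffices to show that $z$ is stationary for $\cJ$ whenever, along a subsequence, $z_n\to z$ and $z_n$ is stationary for $\cJ_{u_n}$. Let $\zeta_n\in\partial\rho(F_{u_n}(z_n))$ be the corresponding subgradients. Their norms are eventually at most $L_0$. We also have $F_{u_n}(z_n)\to F_u(z)$ and $\nabla F_{u_n}(z_n)\to\nabla F_u(z)$ in norm.

Pass to a further subsequence along which $\langle\zeta_n,\nabla F_{u_n}(z_n)\rangle$ converges, and let $\zeta$ be a weak$^*$ cluster point of $(\zeta_n)$. The limit equals $\langle\zeta,\nabla F_u(z)\rangle$. The Clarke subdifferential is closed under such limits \cite[Proposition 2.1.5]{Clarke}, so $\zeta\in\partial\rho(F_u(z))$. Since the limiting normal cone has a closed graph, $0\in\cG_u(z)$.

\paragraph{Proof of (iii)}
Choose a closed ball $B$ about the strict local minimizer $\zs$ such that $\zs$ is the unique minimizer of $\cJ$ on $B\cap\Zad$. By (i), minimizers of the continuous functions $\cJ_{u_n}$ on $B\cap\Zad$ converge to $\zs$. They eventually lie in the interior of $B$, and are then local minimizers on $\Zad$. \qed

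\subsection{Proof of Theorem \ref{thm:iff}}
\paragraph{Sufficiency}
Assume \eqref{eq:leb} and fix $M>\sup|Q|$. Let $\mathcal A$ be the union of the sets $\partial\rho(\xi)$ over $\|\xi\|_\infty\le M$. These sets are nonempty, because $\rho$ is convex and $1$-Lipschitz on $L^\infty_\mu$. Their elements are positive functionals with $\langle\zeta,1\rangle=1$. For such a pair $(\xi,\zeta)$ and any $t>0$,
\[
 t\langle\zeta,\one_A\rangle\le\rho(t\one_A)-\rho(\xi)+\langle\zeta,\xi\rangle\le\rho(t\one_A)+2M.
\]
Letting $\mu(A)\to0$ and then $t\to\infty$ shows that $\sup_{\zeta\in\mathcal A}\langle\zeta,\one_A\rangle\to0$ as $\mu(A)\to0$. Thus $\mathcal A$ is a uniformly integrable set of probability densities.

The de la Vall\'ee Poussin theorem gives a superlinear Young function $\Upsilon^*$ with $\sup_{\zeta\in\mathcal A}\bE\,\Upsilon^*(\zeta)<\infty$. Its conjugate $\Upsilon$ is a Young function. By Young's inequality, $|\bE[\zeta\eta]|\le C\|\eta\|_\Upsilon$ uniformly in $\zeta\in\mathcal A$. Hence
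\[
 \tilde\rho(\eta):=\sup\bigl\{\rho(\xi)+\bE[\zeta(\eta-\xi)]:\ \|\xi\|_\infty\le M,\ \zeta\in\partial\rho(\xi)\bigr\}
\]
is finite, convex and Lipschitz on $\cX^\Upsilon$, and it equals $\rho$ when $\|\eta\|_\infty\le M$.

Let $\|\xi\|_\infty<M$. Then $\partial\rho(\xi)\subset\partial\tilde\rho(\xi)$ by construction. Conversely, an element of $\partial\tilde\rho(\xi)$ restricts to a local subgradient of $\rho$ on $L_\mu^\infty$, and hence to a global one. For $v=u$ and for shallow RBNOs, $\|F_v(z)\|_\infty<M$ and $\nabla F_v(z)$ is bounded. So $\rho$ and $\tilde\rho$ define the same objectives and the same stationary points. Theorem \ref{thm:ouu}, applied to $\tilde\rho$, gives (i)--(iii).

\paragraph{Necessity}
Since $\mu$ is atomless and $\rho$ is monotone and law-invariant, $\rho(t\one_A)$ is a nonnegative nondecreasing function of $\mu(A)$. If \eqref{eq:leb} fails, there are therefore $t,c>0$ with $\rho(t\one_A)\ge c$ whenever $\mu(A)>0$.

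Choose a smooth $q:\bR\to[0,1]$ with $q(0)=0$ and $q=1$ outside $(-1/2,1/2)$. Let $\cB=(-1,2)$ and $a(m)=\sin\sqrt{1+\|m\|^2}$, and define
\[
 u(m,z)=a(m)\phi_1,\qquad Q(w,m,z)=2tz\,q\bigl(\langle w,\phi_1\rangle-a(m)\bigr),\qquad \cP(z)=\tfrac c2(z-1)^2.
\]
The map $u$ is smooth and Lipschitz, with $D_zu=0$. The cost $Q$ is smooth and bounded, and all its $(u,z)$-derivatives are bounded. So this is a bounded problem satisfying Assumptions 2.1 and 2.2 of \cite{G}. We have $\cJ=\cP$ and $\zs=1$.

Let $u_\theta$ be any RBNO and let $z\in[1/2,1]$. On the line $\bR\psi_{r_m+1}$, the map $u_\theta(\cdot,z)$ is constant, while $a$ takes both values $\pm1$. The open set
\[
 A:=\{m:\ |\langle u_\theta(m,z),\phi_1\rangle-a(m)|>1/2\}
\]
is therefore nonempty, and $\mu(A)>0$ because $\mu$ has full support. Since $F_{u_\theta}(z)\ge t\one_A$, we get
\[
 \cJ_{u_\theta}(z)\ge c>c/2=\cJ_{u_\theta}(0).
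\]
Thus every global minimizer of $\cJ_{u_\theta}$ lies in $[0,1/2)$. \qed

\section{Bounds in Terms of the Training Loss}\label{app:loss}
\subsection{Smoothing Estimates}
\begin{lemma}\label{lem:S}
Let $0<h\le1$, $z\in\Zad$ and $j\in\{0,1\}$. With $C=C(s,d,\Zad)$,
\begin{align}
 \|D_z^j(S_hw-w)(z)\|&\le CRh^{s-j}&&\text{for }w\in\cW^s(R),\label{eq:bias}\\
 \|D_z^jS_hw(z)\|&\le Ch^{k-j-d/2}\|w\|_{H^k(\Zad;\cH)}&&\text{for }w\in C^{\max\{k,1\}}(\Zad;\cH).\label{eq:noise}
\end{align}
\end{lemma}
\begin{proof}
Write $x=(1-h)z+hy$, which lies in $\Zad$ by convexity. Then
\begin{equation}\label{eq:DS}
 \partial_iS_hw(z)=\int\partial_{z_i}\Lambda(y,z)\,w(x)\,dy+(1-h)\int\Lambda(y,z)\,\partial_iw(x)\,dy.
\end{equation}
For a polynomial $p$ of degree less than $s$, we have $\int\Lambda(y,z)p(y)\,dy=p(z)$. Applying this to $y\mapsto p(x)$ shows that $S_hp=p$.

Now fix $z$, and let $p$ be the Taylor polynomial of $w$ at $z$ of degree $s-1$. Then $D^j(S_hw-w)(z)=D^jS_h(w-p)(z)$. Since $|x-z|\le Ch$, we have $\|(w-p)(x)\|\le CRh^s$ and $\|D(w-p)(x)\|\le CRh^{s-1}$. Inserting these in \eqref{eq:S} and \eqref{eq:DS} proves \eqref{eq:bias}.

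For \eqref{eq:noise}, pairing with unit vectors of $\cH$ reduces the claim to scalar $w$. For an integer $0\le l<d/2$, the Sobolev embedding gives $H^l(\Zad)\subset L^q(\Zad)$ with $1/q=1/2-l/d$. By H\"older's inequality and a change of variables,
\[
 \int_{B_0}|f(x)|\,dy\le Ch^{-d/q}\|f\|_{L^q}\le Ch^{l-d/2}\|f\|_{H^l}.
\]
Taking $f=w$ and $l=k$ bounds $S_hw(z)$ and the first term of \eqref{eq:DS}. If $k\ge1$, taking $f=\partial_iw$ and $l=k-1$ bounds the second term. If $k=0$, integration by parts turns the second term into $-(1-h)h^{-1}\int\partial_{y_i}\Lambda(y,z)\,w(x)\,dy$, and we take $f=w$ and $l=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $w=v-u$. Then $\|w\|_{H^k}\le C\delta=Ch^{s-k+d/2}$. Apply Lemma \ref{lem:S} to the decomposition
\[
 S_hv-u=(S_hu-u)+S_hw.
\]
It gives $\sup_{\Zad}\|D_z^j(S_hv-u)\|\le Ch^{s-j}$ for $j=0,1$. If $v\in\cW^s(R)$, then $w\in\cW^s(2R)$, and the decomposition $w=(w-S_hw)+S_hw$ gives the same bounds for $v-u$.

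For $\delta\le\delta_0$, Theorem \ref{thm:apriori} thus applies with $\epsilon_0=Ch^s\le1$ and $\epsilon_1=Ch^{s-1}$. Finally, $\epsilon_0^\tau+\epsilon_1\le Ch^{\min\{\tau s,s-1\}}=C\delta^\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
For small $h$, the ball $B_0$ contains at least $ch^{-d}$ disjoint balls of radius $2h$. One of them, with center $z_0$, has $\mu_z$-measure at most $Ch^d$.

Choose a smooth $\vartheta:\bR^d\to[0,1]$ that equals one on the unit ball and is supported in the open ball of radius two. Put $\vartheta_h(z)=\vartheta((z-z_0)/h)$ and $x=(z-z_0)\cdot e_1$. Since $\mu$ is atomless, $\cM$ carries a uniform random variable $V$ on $[0,1]$ and an independent uniform sign $\varsigma$. Let $\eta\in(0,1)$ be a constant to be fixed below.

We take $u_i=f_i\phi_1$, so that $F_{u_i}=f_i$. In each of the three constructions below, $f_0$ is affine in $z$ with coefficients bounded independently of $h$ and $\eta$. The difference $f_1-f_0$ vanishes for $|z-z_0|\ge2h$ and satisfies
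\begin{equation}\label{eq:bump}
 \|\partial_z^\alpha(f_1-f_0)(z)\|_{L^2_\mu}\le C\eta h^{s-|\alpha|}\qquad\text{for }|\alpha|\le s.
\end{equation}

\paragraph{Consequences of \eqref{eq:bump}}
First, $u_0,u_1\in\cW^s(R)$ for a sufficiently large $R$ independent of $h$ and $\eta$.

Second, $\rho$ is a supremum of affine functionals $\xi\mapsto\bE[\zeta\xi]+\mathrm{const}$ with $\|\zeta\|_\infty\le R$. Hence $\cJ_{u_i}$ is a supremum of functions whose Hessians are at least $(2-CR\eta)I$. It is $1$-strongly convex for small $\eta$. In particular, a stationary point of $\cJ_{u_i}$ is its minimizer, as shown in Appendix \ref{app:opt}.

Third, $\cL_k(u_0;u_1)\le C\eta h^{s-k+d/2}\le\delta/2$ for small $\eta$. Theorem \ref{thm:ua}, applied to $u_0$ with order $s$ and $\Upsilon(t)=t^2$, gives a shallow RBNO $u_\theta\in\cW^s(R)$ with $\cL_k(u_\theta;u_0)\le\delta/2$. So both losses are at most $\delta$.

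It remains to construct the $f_i$ and to locate the minimizers.

\paragraph{Separation of order $h^{s-1}$}
Let
\[
 f_0=V,\qquad f_1=V-\eta h^{s-1}x\,\vartheta_h.
\]
Then \eqref{eq:bump} holds, and both costs have densities bounded by one. Since $\rho(\xi+c)=\rho(\xi)+c$,
\[
 \cJ_{u_0}=\rho(V)+|z-z_0|^2,\qquad \cJ_{u_1}=\cJ_{u_0}-\eta h^{s-1}x\,\vartheta_h.
\]
The minimizers are $z_0$ and $z_0+\frac12\eta h^{s-1}e_1$, because $\vartheta_h=1$ near the latter point. This settles (R1), and also (R2) for $s\le3$.

\paragraph{Separation of order $h^{2s/3}$}
Let $\rho$ be the CVaR and put $t=(\eta h^s)^{2/3}$. For small $h$ we have $t<\min\{h,\beta,1-\beta\}$. Choose a smooth $\nu:\bR\to[0,1]$ with $\nu=1$ on $[-1,1]$, support in $[-4,4]$, and $|\nu'|\le1/2$. Let
\[
 f_0=V+\varsigma x,\qquad f_1=f_0-\varsigma\,t\,\nu\Bigl(\frac{V-\beta}t\Bigr)\vartheta_h.
\]
The coefficient of $\vartheta_h$ has $L^2_\mu$ norm at most $\sqrt8\,t^{3/2}=\sqrt8\,\eta h^s$, so \eqref{eq:bump} holds. For fixed $\varsigma$ and $z$, each $f_i$ increases in $V$ with slope at least $1/2$. Both costs therefore have densities bounded by two.

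At $z_0$, the subgradient $\zeta=\one_{\{V>\beta\}}/(1-\beta)$ of $\rho$ at $f_0$ satisfies $\bE[\zeta\varsigma]=0$. Thus $\zs_0=z_0$.

Now let $z=z_0+xe_1$ with $0\le x\le t$. There $\nabla f_1=\varsigma e_1$, and $f_1=\beta$ exactly when $V=\beta+\varsigma(t-x)$. Hence the event $\{f_1>\beta\}=\{V>\beta+\varsigma(t-x)\}$ has probability $1-\beta$. It follows that $\zeta=\one_{\{f_1>\beta\}}/(1-\beta)$ is a subgradient of $\rho$ at $f_1$, and
\[
 \bE[\zeta\nabla f_1]+\nabla\cP(z)=\Bigl(2x-\frac{t-x}{1-\beta}\Bigr)e_1.
\]
This vanishes at $x=t/(3-2\beta)$. So $|\zs_1-\zs_0|\ge t/3$, which settles (R2) for $s\ge3$.

\paragraph{Separation of order $h^{s/2}$}
Let $\rho$ be positively homogeneous and nonlinear. An odd sublinear functional is linear. By continuity, there is thus a bounded $\xi_0$ with $a:=\rho(\xi_0)+\rho(-\xi_0)>0$. Put $\xi=(\xi_0+\rho(-\xi_0))/a$. Then $\rho(\xi)=1$ and $\rho(-\xi)=0$, so $\rho(y\xi)=y^+$ for all $y\in\bR$.

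With $t=(\eta h^s)^{1/2}<h$, let
\[
 f_0=-2tx\,\xi,\qquad f_1=(3t^2\vartheta_h-2tx)\,\xi.
\]
Then \eqref{eq:bump} holds. The objective $\cJ_{u_0}=(-2tx)^++|z-z_0|^2$ is minimized at $z_0$. Near $z_0+te_1$ we have $\cJ_{u_1}=3t^2-2tx+|z-z_0|^2$, whose gradient vanishes at that point. So $|\zs_1-\zs_0|=t$, which settles (R3). \qed

\subsection{Proof of Corollary \ref{cor:erm}}
Each fixed shallow RBNO $u_\theta$ belongs to the training class for all large $n$. The strong law of large numbers gives $\limsup_n\widehat\ell_n\le\cL_k(u_\theta;u)^2$ almost surely. By Theorem \ref{thm:ua}, the right side can be made arbitrarily small. Hence $\delta_n\to0$ almost surely.

Let $Y=(\partial_z^\alpha u(m,z))_{|\alpha|\le k}$, define $Y_\theta$ in the same way, and put $\ell_\theta=\|Y-Y_\theta\|^2$. The function $\sigma$ and its derivatives are bounded. So, for $N\ge2$ and a constant $C$ independent of $n$, we have on the parameter cube
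\[
 \ell_\theta\le N^C(1+\|Y\|^2),\qquad |\ell_\theta-\ell_{\theta'}|\le N^C(1+\|Y\|)(1+\|m\|)\,|\theta-\theta'|_\infty.
\]
The cube has dimension at most $N(2N+d+1)$. Since $\log n\le N$, it has a $1/n$-net whose cardinality has logarithm at most $N^C$.

On the net, apply symmetrization and the sub-Gaussian maximal inequality for finitely many Rademacher sums, using $\bE\|Y\|^4<\infty$. Off the net, apply the Lipschitz bound, whose coefficient is integrable. After enlarging $C$, this gives
\[
 \bE\sup_\theta\Bigl|\frac1n\sum_{i=1}^n\ell_\theta(m_i,z_i)-\bE\,\ell_\theta\Bigr|\le N^Cn^{-1/2}.
\]
By Markov's inequality, $\cL_k(u_{\theta_n};u)\le\delta_n$ with probability at least $1-N^Cn^{-1/6}$, which tends to one. This event does not depend on $Q$, $\rho$ or $\cP$. On its intersection with $\{\delta_n\le\delta_0\}$, Theorem \ref{thm:upper} applies. \qed

\end{document}
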